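# Minimax optimal transfer learning in the domain-varying coefficient model when no domain identifies its own coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The domain-varying coefficient model (DVCM) links $K$ source regressions to a target regression through a coefficient that is $\beta$-Hölder in an observed domain identifier. Its minimax theory needs the covariates to vary in every direction inside a domain. This fails when some covariate is shared by a whole domain, and then no amount of data from one domain determines its coefficient. We ask what transfer can recover in that case.

Suppose that the directions with little or no within-domain variation move with the identifier, with roughness $\alpha<\beta$. We determine the minimax risk conditional on the random identifiers, up to constants, for all smoothness levels, ranks and sample sizes. The rate has up to four phases. All but the first are governed by rare clusters of nearly coincident identifiers, and for $\beta>1$ the best clusters can have two different length scales. In the singular case, local polynomial pooling misses this rate by a power of $K$ at every bandwidth. A linear estimator that knows only $\beta$ attains it, and also predicts in the target domain at the rate of the nondegenerate model.

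## 1 Introduction

Source data usually help a target regression by reducing its variance: the target could estimate its own coefficient, only less precisely. Chen and Mukherjee [1] quantify this gain when each domain carries an identifier, such as the date on which it was sampled. Their linear DVCM is
$$Y_{ki}=X_{ki}^\top\theta(U_k)+\varepsilon_{ki},\qquad 0\le k\le K,\quad 1\le i\le n_k, \tag{1}$$
where $\theta$ is $\beta$-Hölder, the source identifiers $U_1,\dots,U_K$ are random, and $U_0=u_0$ labels the target. Suppose that the identifiers are spread over the unit interval and each source has about $m$ observations, and put $n=Km$. Their rate for the squared error at $u_0$ is
$$n_0^{-1}\wedge\max\{K^{-2\beta},\,n^{-2\beta/(2\beta+1)}\}. \tag{2}$$
The term $K^{-2\beta}$ is a floor that remains when the sources are infinitely large.

This result rests on well-conditioned Gram matrices, so it excludes covariates that describe the domain itself. If domains are dates, everyone sampled on date $u$ faces the same interest rate $v(u)$. With $X=(1,v(u))^\top$ and $\theta=(a,b)$, that domain reveals only $a(u)+v(u)b(u)$. Neither the target nor any source identifies its own coefficient. *Can the domains together identify it, and what replaces (2)?*

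We allow $\Psi(u)=\mathbb E[XX^\top\mid U=u]$ to have several eigenvalues of order $\kappa^2$, where $0\le\kappa\le1$. If $\kappa=0$ and the corresponding directions move as smoothly as $\theta$, the coefficient is not identified. If they move with roughness $\alpha<\beta$, we show that the minimax risk is of order
$$R=(\kappa^2n_0)^{-1}\wedge\max\{K^{-2\beta},(\kappa^2n)^{-2\beta/(2\beta+1)}\}\wedge\delta_*^2. \tag{3}$$
The new term $\delta_*^2$ comes from covariate shift alone. For integer $\beta$,
$$\delta_*^2\asymp\max\Big\{n^{-\frac{2\beta(\beta-\alpha)}{2\beta^2+\beta-\alpha}},\ (nK^\beta)^{-\frac{2\beta(\beta-\alpha)}{3\beta^2+\beta-\alpha}},\ K^{-\frac{2\beta(\beta+1)(\beta-\alpha)}{\beta^2+\beta-\alpha}}\Big\}. \tag{4}$$
For non-integer $\beta>1$ a fourth term can appear. Our contributions are as follows.

1. **Methodological contribution:** One linear estimator attains (3) without knowing $\alpha$, $\kappa$, the weak directions or the law of the identifiers. When $\kappa=0$, the local polynomial pooling step of [1] is polynomially slower.
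2. **Theoretical contribution:** We prove matching upper and lower bounds with no logarithmic gap. They show that the floor is set by the tightest clusters of identifiers, so that random identifiers are polynomially better than equally spaced ones.
3. **Prediction:** The same estimator predicts in the target domain at rate (2), for every $\kappa$.

In (3) the worst case over $\theta$ is taken given the identifiers, which are observed and ancillary. In [1] it is taken after averaging over them. Our upper bounds hold for both criteria. For the averaged criterion we prove sharpness in the first phase and, for integer $\beta$ and $\kappa=0$, at the floor. We do not determine that criterion in between.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 lists open questions. All proofs are in the Appendix.

**Positioning in the existing literature.** Recent minimax work on transfer treats the cost of unknown source biases [2] and covariate shift with a common regression function [3]. Here the regression function drifts, and covariate shift is what identifies it.

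The principle that a rough covariate can be separated from a smoother nuisance comes from spatial confounding [4]. Datta and Stein [5] give conditions for consistent estimation of a constant slope between Gaussian fields, using local differences. Huang [6] derives minimax rates for a constant slope in a spectral model. Degenerate local Gram matrices also arise in time-varying cointegration, where [7, 8] develop limit theory for kernel estimators. Our setting has a varying coefficient, a deterministic covariate path, random identifiers and arbitrary replication.

The closest rate result is that of Gao and Han [9] on heterogeneous treatment effects. Using close pairs, they obtain three phases, up to logarithms, for smoothness at most one. For $\beta\le1$ our floor has the same form as theirs. They leave open the transition above smoothness one, where pairs no longer suffice. We find the corresponding transition in the DVCM; we make no claim about their model.

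Our estimator is an instance of minimax linear estimation [10, 11]. Our lower bound uses a Calderón–Zygmund decomposition, as in Whitney extension theory [12]. The new work is the sharp evaluation of the modulus of continuity for this random, degenerate design.

**Notations.** For $r>0$, let $[f]_r$ be the Hölder constant of $f^{(\lceil r\rceil-1)}$ with exponent $r-\lceil r\rceil+1$, and let $[f]_0=\sup\|f\|$. Let $\|f\|_r$ be the maximum of $[f]_r$ and of $[f]_i$ over integers $0\le i<r$. Leibniz's rule gives
$$[fg]_r\lesssim\max_{r'}[f]_{r'}[g]_{r-r'},$$
over those $r'\in[0,r]$ for which $r'$ or $r-r'$ is an integer.

Put $l=\lceil\beta\rceil-1$, $\zeta=\beta-l\in(0,1]$ and $\mathcal H=\{\theta:[0,1]\to\mathbb R^p,\ \|\theta\|_\beta\le L\}$. Divided differences are written $f[x_0,\dots,x_i]$, $e_1$ is a first coordinate vector, and $1/0=\infty$. Constants may depend on $p,\alpha,\beta,L$ and the constants in the assumptions. They never depend on $K,m,n_0,\kappa$ or $u_0$.

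## 2 Methodology

Stack all responses in $y$, and let $T\theta=(X_{ki}^\top\theta(U_k))_{k,i}$, so that $y=T\theta+\varepsilon$.

**Step I: Optimal weights for one contrast.** For $e\in\mathbb R^p$, let $w(e)$ solve the convex problem
$$\omega(e)=\min_w\Big\{\|w\|+\sup_{\|\theta\|_\beta\le1}|w^\top T\theta-e^\top\theta(u_0)|\Big\}. \tag{5}$$
The two terms control the standard deviation and the bias of $w^\top y$. The function $\omega$ is a norm on $\mathbb R^p$ and depends only on the design.

**Step II: Choice of contrasts.** Different directions are estimable at different rates, so we adapt the basis to $\omega$. Choose $e^{(1)},\dots,e^{(p)}$ in the unit ball of $\omega$ with the largest absolute determinant (an Auerbach basis). Define $\hat\theta$ by
$$e^{(i)\top}\hat\theta=w(e^{(i)})^\top y,\qquad i=1,\dots,p. \tag{6}$$
The only input besides the data is $\beta$.

## 3 Theoretical Analysis

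### 3.1 Non-asymptotic results for degenerate DVCMs

The errors in (1) are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design, with $\sigma>0$ fixed. The upper bounds use only their first two moments. Fix $0<\alpha<\beta$ and $1\le q<p$, and write $\theta=(a,b)\in\mathbb R^{p-q}\times\mathbb R^q$.

**Assumption 3.1 (Data distribution).** The domains are independent, and the following hold for a constant $c_0\in(0,1]$.

(a) $U_1,\dots,U_K$ are i.i.d. on $[0,1]$ with density between $c_0$ and $1/c_0$. For some $m\ge1$, $c_0m\le n_k\le m/c_0$ for all $k\ge1$. The values $u_0\in[0,1]$ and $n_0\ge0$ are arbitrary.

(b) For some $\kappa\in[0,1]$ and some measurable matrix function $V$ with $[V]_0\le M$,
$$c_0\Phi_u(\theta)\le\theta^\top\Psi(u)\theta\le\Phi_u(\theta)/c_0,\qquad \Phi_u(a,b)=\|a+V(u)b\|^2+\kappa^2\|b\|^2 .$$

(c) Let $\lambda_k$ be the largest $\lambda$ with $n_k^{-1}\sum_iX_{ki}X_{ki}^\top\succeq\lambda\Psi(U_k)$. Then $\mathbb E[\lambda_k^{-1}\mid U_k]\le1/c_0$ whenever $n_k>0$.

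**Assumption 3.2 (Rough covariate shift).** For every interval $I\subset[0,1]$, unit vector $e\in\mathbb R^q$ and vector polynomial $P$ of degree at most $l$,
$$\big|\{u\in I:\|V(u)e-P(u)\|\ge c_0|I|^\alpha\}\big|\ge c_0|I|.$$

**Assumption 3.3 (Hölder covariate shift).** $\|V\|_\alpha\le M$.

**Discussions on the assumptions.** In Assumption 3.1(b), the weak directions at $u$ are the vectors $(-V(u)b,b)$. The case $\kappa=0$ is exactly singular, and $\kappa\asymp1$ is the setting of [1]. Since $V$ is bounded, $\Phi_u(\theta)\gtrsim\kappa^2\|\theta\|^2$. Part (c) only compares each sample Gram matrix with its own, possibly singular, expectation. Assumption 3.2 is a version in measure of the Hölder roughness of Hairer and Pillai [13]. Appendix D gives examples.

With $\mathbf U=(U_1,\dots,U_K)$, the conditional and averaged risks of an estimator $\tilde\theta$ are
$$\mathcal R(\tilde\theta)=\mathbb E\sup_{\theta\in\mathcal H}\mathbb E_\theta\big[\|\tilde\theta-\theta(u_0)\|^2\mid\mathbf U\big],\qquad \bar{\mathcal R}(\tilde\theta)=\sup_{\theta\in\mathcal H}\mathbb E_\theta\|\tilde\theta-\theta(u_0)\|^2\le\mathcal R(\tilde\theta).$$
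We begin with the pooling step of [1].

**Proposition 3.4.** Let Assumptions 3.1–3.3 hold, with $\kappa=0$ and $K$ sufficiently large. For any fixed degree and every nonrandom bandwidth, the local polynomial estimator with uniform kernel satisfies
$$\bar{\mathcal R}(\hat\theta_{\rm DVCM})\gtrsim\max\{K^{-2(\beta-\alpha)},\,n^{-2(\beta-\alpha)/(2\beta+1)}\}.$$
If its normal equations are singular, it may be any function of the data in its window.

The optimal rate involves more than one length scale. For a candidate error $\delta\in(0,1]$, put
$$H=\delta^{1/\beta},\qquad h=\delta^{1/(\beta-\alpha)}\le H.$$
Let $J=\lfloor\log_2(1/(Kh))\rfloor$ if $\alpha<l$ and $Kh\le1$, and let $J=0$ otherwise. Put $t_0=s_0=h$, and for $1\le j\le J$ put $t_j=2^jh$ and $s_j=2^{-j\zeta/(l-\alpha)}h$. Then
$$t_j^\zeta s_j^{\,l-\alpha}=\delta,\qquad 0\le j\le J. \tag{7}$$
Define $N_j=KH(Kt_j\wedge1)(Ks_j\wedge1)^l$ and
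$$\mathcal I(\delta)=\sum_{j=0}^JN_j\min\{1,m\delta^2s_j^{2\alpha}\},\qquad \delta_*=\inf\{\delta\in(0,1]:\mathcal I(\delta)\ge1\}. \tag{8}$$
The set is nonempty because $\mathcal I(1)=K$.

To interpret (8), note that a change of size $\delta$ in $b(u_0)$ persists over a window of length $H$. Consider $l+1$ identifiers within distance $s_j$ of one another, and one more at distance about $t_j$. By (7), such a cluster is just tight enough that no smooth change in $a$ can hide the change in $Vb$. The window contains about $N_j$ of these clusters, and each has squared signal-to-noise ratio $m\delta^2s_j^{2\alpha}$.

**Theorem 3.5.** Let Assumptions 3.1 and 3.2 hold, and also Assumption 3.3 if $q>1$. Then the estimator (6) satisfies $\mathcal R(\hat\theta)\lesssim R$, where $R$ is given by (3) and (8).

**Theorem 3.6.** Under Assumptions 3.1 and 3.3, $\inf_{\tilde\theta}\mathcal R(\tilde\theta)\gtrsim R$.

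Together these give the minimax rate for each design law satisfying the three assumptions, even if the estimator is told that law. For $\kappa\asymp1$, Lemma A.1 shows that $R$ reduces to (2).

For the averaged risk, write
$$\delta_{\rm in}=K^{-\beta}\vee(\kappa^2n)^{-\beta/(2\beta+1)},\qquad \delta_{\rm av}=n^{-\beta(\beta-\alpha)/(2\beta^2+\beta-\alpha)}.$$

**Proposition 3.7.** Let Assumptions 3.1 and 3.3 hold.

(a) $\inf\bar{\mathcal R}\gtrsim(\kappa^2n_0)^{-1}\wedge\delta_{\rm in}^2\wedge(\delta_{\rm av}^2\vee K^{-2\beta})$. In particular, $\inf\bar{\mathcal R}\gtrsim R$ if $m\le K^{2\beta-\alpha/\beta}$.

(b) If $\beta$ is an integer and $\kappa=0$, then $\inf\bar{\mathcal R}$ is at least a constant times the last term of (4), for all $m$ and $n_0$.

### 3.2 Phase transition in the rate of estimation

Put $\mu=mK^{-2\beta}$. For $\tau\in[0,1]$, define
$$d(\tau)=2\tau+\min\Big\{\frac{l+1+2\alpha\tau}{\beta-\alpha},\frac{l+2\alpha\tau}{l-\alpha}\Big\},\qquad \delta(\tau)=K^{\alpha-\beta}\big(K^\alpha\mu^{\beta\tau}\big)^{-1/(1+\beta d(\tau))}.$$
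The second entry of the minimum is omitted if $\alpha\ge l$. Let $\tau_*=\{(l-\alpha)/\zeta-l\}/(2\alpha)$.

**Corollary 3.8.** If $\tau_*\notin\{0,1\}$, then
$$\delta_*\asymp\max\{\delta_{\rm av},\ \delta(1),\ \delta(\tau_*),\ \delta(0)\},$$
where $\delta(\tau_*)$ is included only if $0<\tau_*<1$. For integer $\beta$ this is (4). If $\tau_*\in\{0,1\}$, the closed form holds up to a power of $\log(2K)$, while (8) remains sharp.

For example, take $\beta=1$, $\alpha=1/2$ and $\kappa=0$.

| Source size | Minimax risk | What limits the accuracy |
|---|---|---|
| $m\le K^{3/2}$ | $n^{-2/5}$ | noise, averaged over all nearby domains |
| $K^{3/2}\le m\le K^{8/3}$ | $(nK)^{-2/7}$ | noise in unusually close pairs |
| $m\ge K^{8/3}$ | $K^{-4/3}$ | the closest pair near the target |

Local polynomial pooling does no better than $n^{-1/3}\vee K^{-1}$ here.

When $\tau_*>0$, clusters with two length scales become the best ones as $m$ grows. All four phases occur for $\beta=4/3$ and $\alpha=1/2$, with transitions at $m=K^{55/24}$, $K^{64/21}$ and $K^{106/33}$.

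**Remark 3.9.** Let $\kappa=0$. Three further facts show how the degenerate model differs from (2).

1. If $\|V\|_\beta<\infty$, the risk is bounded away from zero, so some roughness is necessary.
2. Under Assumption 3.3, the identifiers $U_k=k/K$, with $u_0$ among them, have floor at least of order $K^{-2(\beta-\alpha)}$. This exceeds $\delta(0)^2$ by a power of $K$.
3. Under Assumption 3.3, sources confined to within $\gamma$ of $u_0$ leave risk at least of order $1\wedge(n\gamma^{2\alpha})^{-1}$. Sources can therefore be too close to the target, whereas the rate in [1] only improves as $\gamma$ decreases.

### 3.3 Prediction in the target domain

**Theorem 3.10.** Let Assumptions 3.1–3.3 hold, and use the loss $(\tilde\theta-\theta(u_0))^\top\Psi(u_0)(\tilde\theta-\theta(u_0))$. Under either criterion the minimax rate is (2), uniformly in $\kappa\in[0,1]$, and the estimator (6) attains it.

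## 4 Conclusion and future work

Rough covariate shift lets a collection of domains identify a coefficient that none of them identifies alone. The optimal rate depends on local comparisons at scales much finer than the pooling window. Three questions remain.

1. **The averaged risk.** Outside the cases of Proposition 3.7, averaging over the identifiers may permit faster rates.
2. **Multivariate identifiers.** Our description of the informative clusters uses the ordering of the line.
3. **Unknown smoothness.** The estimator adapts to the design, but it needs $\beta$.

# Appendix

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\psi_s(u)=\psi((u-u_0)/s)$. Under Assumption 3.3, let $P_0$ be the Taylor polynomial of $V$ at $u_0$ of degree $\lceil\alpha\rceil-1$.

We use Le Cam's bound in the following form [14, Chapter 2]. If two hypotheses have Kullback–Leibler divergence $O(1)$ and their values of $\theta(u_0)$ are $\delta$ apart, then the two risks of any estimator sum to at least $c\delta^2$. The same holds for two mixtures whose total variation distance is at most $1/2$.

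## A Auxiliary lemmas

**Lemma A.1.** For $\delta\le\delta'\le1$,
$$\mathcal I(\delta)\le2KH\min\{1,m\delta^2\},\qquad \mathcal I(\delta')\ge\tfrac14(\delta'/\delta)^{1/\beta}\mathcal I(\delta).$$
Consequently $\delta_*\ge(2K)^{-\beta}$. Moreover, $\mathcal I(\delta)\ge\frac14(\delta/\delta_*)^{1/\beta}$ for $\delta>\delta_*$, and $\mathcal I(\delta)\le4(\delta/\delta_*)^{1/\beta}$ for $\delta<\delta_*$.

**Lemma A.2.** Under Assumption 3.3, $V$ has an extension to $\mathbb R$ and smooth approximations $V_s$, $0<s\le1$, such that $V_s(u_0)=V(u_0)$ and
$$[V-V_s]_r\lesssim s^{\alpha-r}\quad(0\le r\le\alpha),\qquad [V_s]_r\lesssim1\vee s^{\alpha-r}\quad(0\le r\le\beta).$$

We write $v=Ve_1$ and $v_s=V_se_1$. Since $h^{\alpha-r}=h^{\beta-r}/\delta\le H^{-r}$, we have $[V_h]_r\lesssim H^{-r}$ for $r\le\beta$.

**Lemma A.3.** Let $0<\alpha'<i\le l$, and let $x_0,\dots,x_i$ be i.i.d. uniform on an interval of length $3t$. For all $z>0$,
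$$\mathbb P\big(\|f[x_0,\dots,x_i]\|>z\,[f]_{\alpha'}\,t^{\alpha'-i}\big)\lesssim z^{-l/(l-\alpha')}.$$

The next lemma drives the lower bounds. Let $\mathcal W=[u_0-H,u_0+H]$ and $\rho=c_0/(16K)$. Let $\mathcal E$ be the event that no source identifier is within $\rho$ of $u_0$, so that $\mathbb P(\mathcal E)\ge7/8$.

**Lemma A.4.** Under Assumptions 3.1(a) and 3.3, for each $\delta\in(0,1]$ there is a function $g$, depending on $\mathbf U$, with $g(u_0)=v(u_0)$ and $[g]_r\lesssim H^{-r}$ for $0\le r\le\beta$, such that
$$S=m\delta^2\sum_{k\ge1:\,U_k\in\mathcal W}\|v(U_k)-g(U_k)\|^2\quad\text{satisfies}\quad\mathbb E[\mathbf 1_{\mathcal E}(S\wedge1)]\lesssim\mathcal I(\delta).$$

The last lemma drives the upper bounds. Let $\mathcal J\subset[0,1]$ be a closed interval of length $H=\delta^{1/\beta}$ containing $u_0$. Let $T_{\mathcal J}$ consist of the rows of $T$ from sources in $\mathcal J$. Write $B(\theta)=\sup_{\mathcal J}\|\theta\|$, and call $\theta$ *regular* if $H^\beta[\theta]_\beta\le C_1B(\theta)$ on $\mathcal J$. Here $C_1$ is any fixed constant.

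**Lemma A.5.** Let $KH\ge1$, and let the assumptions of Theorem 3.5 hold.

(i) With probability at least $1-Ce^{-cKH}$, every regular $\theta$ satisfies $\|T_{\mathcal J}\theta\|^2\gtrsim\kappa^2nHB(\theta)^2$.

(ii) With probability at least $1-Ce^{-c\mathcal I(\delta)}$, every regular $\theta$ satisfies $\|T_{\mathcal J}\theta\|^2\gtrsim\delta^{-2}\mathcal I(\delta)B(\theta)^2$.

(iii) Let Assumption 3.3 hold too, and put $\theta^\circ=(a+P_0b,H^\alpha b)$. With probability at least $1-Ce^{-cKH}$, every $\theta$ for which $\theta^\circ$ is regular satisfies $\|T_{\mathcal J}\theta\|^2\gtrsim nHB(\theta^\circ)^2$.

## B Proofs of main theorems

### B.1 Proof of Proposition 3.4

Let $\mathcal J$ be the kernel window intersected with $[0,1]$, and let $H$ be its length. Compare $0$ with $c\epsilon(-P_0e_1,e_1)$, which lies in $\mathcal H$ for $\epsilon\le1$. The target data have the same law under both. The data in the window have divergence $O(nH^{1+2\alpha}\epsilon^2)$, so the risk is at least of order $1\wedge(nH^{1+2\alpha})^{-1}$.

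Let $C_2$ be a large constant. If $KH\le C_2$, then with probability bounded away from zero the window contains no source, and the risk is at least a constant.

If $KH>C_2$, the event of Lemma A.5(iii) has probability at least $3/4$. When $\theta$ is a polynomial of bounded degree, so is $\theta^\circ$, which is therefore regular. On this event the normal equations are nonsingular. The least squares weights $w$ for the first coordinate of $b(u_0)$ then satisfy
$$\|w\|\le\sup_{\theta\text{ polynomial}}\frac{\|b(u_0)\|}{\|T_{\mathcal J}\theta\|}\lesssim(nH^{1+2\alpha})^{-1/2}.$$

Now take $s=\eta H$, $\epsilon=cs^{\beta-\alpha}$ and $\theta=\epsilon(-v_s,e_1)\in\mathcal H$. The target rows of $T\theta$ vanish, and $\mathbb E\|T_{\mathcal J}\theta\|^2\lesssim nH\epsilon^2s^{2\alpha}$. By Markov's inequality, with probability at least $1/2$ the mean of the estimate given the design is $O(\eta^\alpha\epsilon)$. The true value is $\epsilon$. For a small constant $\eta$, the risk is thus at least of order $H^{2(\beta-\alpha)}$. Minimizing the larger of the two bounds over $H\ge1/K$ proves the claim. ∎

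### B.2 Proof of Theorem 3.5

Let $\mathcal C=\{\theta:\|\theta\|_\beta\le1,\ \|T\theta\|\le1\}$. Give pairs $(\theta,z)$ the norm $\|\theta\|_\beta\vee\|z\|$. By the Hahn–Banach theorem, the functional $(\theta,T\theta)\mapsto e^\top\theta(u_0)$ extends from the graph of $T$ with the same norm. The extension has the form $\Lambda(\theta)+w^\top z$, and its norm is $\|\Lambda\|+\|w\|$. Hence
$$\omega(e)\le\sup_{\theta\in\mathcal C}e^\top\theta(u_0).$$

Given the design, each estimate in (6) has root mean squared error at most $L\vee\sigma$ on $\mathcal H$. Write $e=\sum_ic_ie^{(i)}$. Cramer's rule and the maximality of the determinant give $|c_i|\le\omega(e)$. Therefore
$$\sup_{\theta\in\mathcal H}\mathbb E_\theta\big[(e^\top\hat\theta-e^\top\theta(u_0))^2\mid\text{design}\big]\lesssim\sup_{\theta\in\mathcal C}(e^\top\theta(u_0))^2. \tag{9}$$
It suffices to prove $\mathbb E\Omega^2\lesssim R$, where $\Omega=\sup_{\mathcal C}\|\theta(u_0)\|\le1$.

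The target rows give $\Omega^2\lesssim(\kappa^2n_0\lambda_0)^{-1}$. Thus $\mathbb E\Omega^2\lesssim(\kappa^2n_0)^{-1}$.

If $\Omega>\delta$, some $\theta\in\mathcal C$ has $B(\theta)>\delta=H^\beta$, and this $\theta$ is regular. For $\delta\ge C\delta_*$ with $C$ large, Lemma A.1 gives $KH\ge1$ and makes the inequality in Lemma A.5(ii) incompatible with $\|T\theta\|\le1$. Hence
$$\mathbb P(\Omega>\delta)\le C\exp\{-c(\delta/\delta_*)^{1/\beta}\},$$
and integration gives $\mathbb E\Omega^2\lesssim\delta_*^2$.

For $\delta\ge\delta_{\rm in}$, both $KH$ and $\kappa^2nH\delta^2$ are at least $(\delta/\delta_{\rm in})^{1/\beta}$. The same argument with Lemma A.5(i) gives $\mathbb E\Omega^2\lesssim\delta_{\rm in}^2$. ∎

### B.3 Proof of Theorem 3.6

Let $\delta=\epsilon\sqrt R$ for a small constant $\epsilon$, and take $g$ from Lemma A.4. Compare
$$\theta^0=0,\qquad\theta^1=c\delta\psi_H\cdot(-g,e_1). \tag{10}$$
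Leibniz's rule gives $[\theta^1]_r\lesssim c\delta H^{-r}\le c$ for $r\le\beta$. Thus $\theta^1\in\mathcal H$ when $c$ is small.

Let $\nu$ count the sources in $\mathcal W$. Given $\mathbf U$, the divergence between the hypotheses is
$$\frac{\mathbb E[\|T\theta^1\|^2\mid\mathbf U]}{2\sigma^2}\lesssim S+m\kappa^2\delta^2\nu+n_0\kappa^2\delta^2.$$
The last term is at most one. Lemmas A.1 and A.4 give $\mathbb P(\mathcal E,\,S\ge1)\lesssim\epsilon^{1/\beta}$. Since $\delta\le\epsilon\delta_{\rm in}$,
$$\mathbb P(m\kappa^2\delta^2\nu\ge1)\lesssim KH\min\{1,m\kappa^2\delta^2\}\le\epsilon^{1/\beta}.$$
The divergence is therefore bounded with probability at least $1/2$. Apply Le Cam's bound given $\mathbf U$ and integrate. ∎

### B.4 Proof of Proposition 3.7

**Part (a).** Let $\delta^2$ be $\epsilon^2$ times the claimed bound, and use (10) with the nonrandom function $g=v_h$. Note that $\delta_{\rm av}$ solves $nHh^{2\beta}=1$. Therefore
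$$\mathbb P(S\ge1)\lesssim\min\{KH,\,nHh^{2\beta}\}\le\epsilon^{1/\beta}.$$
The argument of B.3 now applies to two fixed hypotheses, so it bounds $\bar{\mathcal R}$.

If $m\le K^{2\beta-\alpha/\beta}$, then $Kh\ge1$ at $\delta=\delta_{\rm av}$. Thus $\mathcal I(\delta_{\rm av})=1$ and $\delta_*\le\delta_{\rm av}$.

**Part (b).** Here $\beta=l+1$. Choose $\delta$ so that $KH(Kh)^\beta=\epsilon$. Then $Kh\le1$, and $\delta^2$ has the claimed order. If $H\le\rho$, the two hypotheses of part (a) are indistinguishable on $\mathcal E$, and we are done.

Otherwise use the construction of C.4, with its notation $f,\chi,\varphi_Q$, but take $J=\lfloor\log_2(1/(Kh))\rfloor$ regardless of $\alpha$. For a small $\eta>0$, put
$$G_\xi(u)=\chi(u)\sum_{j=0}^J2^{-\eta j}\frac{t_j^\beta}{\delta}\sum_{Q,\varphi}\sum_{i=0}^l\xi_{Q,\varphi,i}\,\varphi(u)\Big(\frac{u-u_Q}{t_j}\Big)^i.$$
Here $Q$ ranges over all grid intervals of length $t_j$ with $3Q\cap\mathcal W\ne\emptyset$, $u_Q$ is its center, and $\varphi$ ranges over the four possible forms of $\varphi_Q$. The coordinates of $\xi$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of $\mathbf U$.

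The supports have bounded overlap at each level and the weights are summable, so $[G_\xi]_r\lesssim H^{-r}$ for $r\le\beta$. We obtain two priors on $\mathcal H$:
$$\theta^0=c\delta\psi_H\cdot(G_\xi,0),\qquad\theta^1=c\delta\psi_H\cdot(G_\xi-v_h,e_1).$$
Since $\kappa=0$, the data depend on $\theta$ only through $a+Vb$ at the identifiers. This function is $c\delta\psi_HG_\xi$ under the first prior and $c\delta\psi_H(G_\xi+f)$ under the second.

Some relevant interval is crowded with probability $O((H/h)(Kh)^{l+2})=O(\epsilon)$. Suppose that none is, and that $\mathcal E$ holds. Interpolate $f$ exactly at the identifiers in $3Q$ for every relevant terminal $Q$. This gives $f=G_\Delta$ at $u_0$ and at all identifiers in $\mathcal W$, where
$$\|\Delta\|^2\lesssim\sum_{Q\text{ terminal}}4^{\eta j}\max Z^2,\qquad Z=\delta t_j^{i-\beta}\|f[x_0,\dots,x_i]\|.$$
Here $j$ is the level of $Q$, and the maximum is over tuples of identifiers in $3Q$.

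We bound $\mathbb E\min\{1,4^{\eta j}Z^2\}$ for a uniform tuple in $3Q$. For $i=0$ it is $O(4^{-j(\beta-\eta)})$. For $1\le i\le l$, take $\alpha'=\alpha\wedge\frac14$ and $\varrho=l/(l-\alpha')\in(1,2)$. Since $[f]_{\alpha'}\lesssim h^{\alpha-\alpha'}$, Lemma A.3 gives
$$\mathbb P\big(Z>z2^{-j(\beta-\alpha')}\big)\lesssim z^{-\varrho}.$$
The expectation is then $O(2^{-j\varrho(\beta-\alpha'-\eta)})$. Because $\varrho(\beta-\alpha')=l+\varrho>\beta$, both bounds are $O(2^{-j(\beta+\eta)})$ for small $\eta$.

Count tuples as in (12), which costs a factor $(Kt_j)^{l+2}$ per interval. This gives
$$\mathbb E\min\{1,\|\Delta\|^2\}\lesssim\sum_j\frac H{t_j}(Kt_j)^{l+2}2^{-j(\beta+\eta)}\lesssim\epsilon,$$
where $\Delta=0$ off the event considered. The square root of the prior density is Lipschitz and compactly supported. Hence $\xi$ and $\xi+\Delta$ are at Hellinger distance $O(\|\Delta\|)$. For small $\epsilon$, with probability at least $1/2$ over $\mathbf U$, the two mixtures are within total variation $1/2$. Le Cam's bound finishes the proof. ∎

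### B.5 Proof of Corollary 3.8 and Remark 3.9

The $j$th term of (8) is the minimum of two geometric sequences in $j$. When $J\ge1$, one of them is constant only if $\tau_*\in\{0,1\}$. Outside these cases the sum is comparable to its largest term. In these cases it exceeds that term by a factor of at most $J+1$, which is $O(\log 2K)$ for $\delta\ge(2K)^{-\beta}$.

Put $x=\delta K^{\beta-\alpha}=(Kh)^{\beta-\alpha}$, so that $KH=K^{\alpha/\beta}x^{1/\beta}$. For $x\ge1$,
$$\mathcal I=KH\min\{1,\mu x^{2\beta/(\beta-\alpha)}\}.$$
For $x\le1$, the $j$th term equals
$$KH\min_{0\le\tau\le1}\mu^\tau x^{2\tau}(Kt_j)(Ks_j)^{l+2\alpha\tau}.$$

If $\alpha<l$, let $j$ range over the real interval $[0,\log_2(1/(Kh))]$, which changes only constants. The logarithm of the minimized expression is affine in each of $j$ and $\tau$. By the minimax theorem we may maximize over $j$ first. The maximum is at an endpoint, where $(Kt_j,Ks_j)$ equals $(Kh,Kh)$ or $(1,x^{1/(l-\alpha)})$. If $\alpha\ge l$, only the first endpoint is present. In both cases the largest term is of order $KH\min_\tau\mu^\tau x^{d(\tau)}$.

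Since $d(\tau)\ge2\beta\tau/(\beta-\alpha)$, the two ranges of $x$ combine into
$$K^{\alpha/\beta}x^{1/\beta}\min\Big\{1,\ \mu x^{2\beta/(\beta-\alpha)},\ \min_\tau\mu^\tau x^{d(\tau)}\Big\}. \tag{11}$$
This is a minimum of increasing monomials, so it equals one at the largest of their roots. These roots are $K^{-\beta}$, $\delta_{\rm av}$ and the $\delta(\tau)$, and $K^{-\beta}\le\delta(0)$. Finally, $d$ is affine on each side of $\tau_*$, so $\log\delta(\tau)$ is linear-fractional and hence monotone on each side. This proves the corollary. For integer $\beta$ we have $\tau_*<0$, and substitution gives (4).

When $\delta^2$ is the bound of Proposition 3.4, the expression (11) equals $H/h\ge K^c$. Its exponents are bounded, so $\delta_*^2$ is smaller than that bound by a power of $K$.

For Remark 3.9, compare zero with the following alternatives.

1. Use $c(-v,e_1)$, which gives the same law as zero.
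2. Take $s=1/(2K)$ and $g=v_s+\sum_k(v-v_s)(U_k)\psi((\cdot-U_k)/s)$. Then $cs^{\beta-\alpha}(-g,e_1)\in\mathcal H$ gives the same law as zero.
3. Use $c\epsilon(-P_0e_1,e_1)$, whose divergence from zero is $O(n\gamma^{2\alpha}\epsilon^2)$. ∎

### B.6 Proof of Theorem 3.10

Apply (9) to the rows of $\Psi(u_0)^{1/2}$. The risk is at most a constant times $\mathbb E\sup_{\mathcal C}\Phi_{u_0}(\theta(u_0))$, and the target rows bound this by $C/n_0$.

It is also at most $\mathbb E\Omega_1^2+\kappa^2\mathbb E\Omega^2$, where $\Omega_1=\sup_{\mathcal C}\|(a+Vb)(u_0)\|\lesssim1$. Put $\delta_1=K^{-\beta}\vee n^{-\beta/(2\beta+1)}$. By B.2, $\kappa^2\mathbb E\Omega^2\lesssim\delta_1^2$.

If $\Omega_1>\delta$, some $\theta\in\mathcal C$ has $B(\theta^\circ)>\delta=H^\beta$ and $[\theta^\circ]_\beta\lesssim1$, so $\theta^\circ$ is regular. Lemma A.5(iii) gives
$$\mathbb P(\Omega_1>\delta)\le C\exp\{-c(\delta/\delta_1)^{1/\beta}\},\qquad C\delta_1\le\delta\le1.$$
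Hence $\mathbb E\Omega_1^2\lesssim\delta_1^2$.

For the lower bound, compare zero with the fixed function $c\delta\psi_H\cdot(e_1,0)$, where $\delta=\epsilon(n_0^{-1/2}\wedge\delta_1)$. The calculation in B.3 applies with $S=0$ and with $\kappa$ replaced by one. ∎

## C Proof of auxiliary lemmas

### C.1 Proof of Lemma A.1

The first inequality follows from $\sum_j(Kt_j\wedge1)\le2$.

For the second, let $F_j$ be the $j$th term of (8) divided by $KH$, and use primes for the quantities at $\delta'$. The terms with $t_j\le h'$ sum to at most $2F_0'$, by a geometric series. If $t_j>h'$, there is $j'\le J'$ with $t_j/2<t'_{j'}\le t_j$, and different $j$ give different $j'$. By (7), $s'_{j'}\ge s_j$, so $F_j\le2F'_{j'}$. Thus $\sum F_j\le4\sum F'_j$. ∎

### C.2 Proof of Lemma A.2

Extend $V$ to $\mathbb R$ with $\|V\|_\alpha\lesssim1$. Convolve it at scale $s$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,l+1$ vanish. The result $\bar V_s$ satisfies both bounds, by the usual Taylor estimates. Put $V_s=\bar V_s+(V-\bar V_s)(u_0)\psi_s$. The added term has $r$th seminorm $O(s^{\alpha-r})$. ∎

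### C.3 Proof of Lemma A.3

By scaling, take $t=[f]_{\alpha'}=1$. Order the points, and let $g_1\le\dots\le g_i$ be their sorted gaps. Any $r+1$ consecutive points span a length of at least $g_r$. Use the mean value theorem for divided differences at order $\lceil\alpha'\rceil$, and their recursion at higher orders. This gives
$$\|f[x_0,\dots,x_i]\|\lesssim\prod_{r=1}^ig_r^{-c_r},\qquad c_r=(r-\alpha')_+\wedge1.$$
Note that $c_1+\dots+c_r=(r-\alpha')_+$.

Substitute $g_r=g_i\xi_r$ for $r<i$. The event in the lemma forces $g_i^{\,i-\alpha'}\lesssim z^{-1}\prod_{r<i}\xi_r^{-c_r}$. Integrating $g_i^{i-1}\,dg_i$ bounds its probability by
$$Cz^{-i/(i-\alpha')}\int_{0<\xi_1\le\dots\le\xi_{i-1}\le1}\ \prod_{r<i}\xi_r^{-ic_r/(i-\alpha')}\,d\xi.$$
The integral is finite, as is seen by integrating $\xi_1,\xi_2,\dots$ in turn, because $i(r-\alpha')_+/(i-\alpha')<r$ for every $r<i$. Since $i/(i-\alpha')\ge l/(l-\alpha')$, the claim follows for $z\ge1$. It is trivial for $z<1$. ∎

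### C.4 Proof of Lemma A.4

If $H\le\rho$, take $g=v_h$; then $S=0$ on $\mathcal E$. If $Kh>1$, the same choice gives
$$\mathbb E(S\wedge1)\lesssim KH\min\{1,m\delta^2h^{2\alpha}\}=\mathcal I(\delta).$$
In the remaining case $t_j\le1/K\lesssim H$ for all $j$. Put $f=v-v_h$ and $\chi=1-\psi_\rho$.

**A partition adapted to the identifiers.** Let $3Q$ denote the concentric triple of an interval $Q$. Start from a grid on $\mathbb R$ of mesh $t_J$. Bisect an interval $Q$ whenever $|Q|>h$ and $3Q$ contains at least $l+2$ source identifiers. Call the resulting intervals *terminal*, and say that $Q$ has level $j$ if $|Q|=t_j$.

Adjacent terminal intervals differ in length by a factor of at most two. Indeed, if $|Q|\le|Q'|/4$, the triple of the parent of $Q$ lies in $3Q'$, so $Q'$ would have been bisected.

At each common endpoint place a rescaled copy of a fixed smooth step, with half-width one quarter of the shorter adjacent length. Differences of consecutive steps form a partition of unity $\{\varphi_Q\}$. Each $\varphi_Q$ is supported in $3Q$, satisfies $[\varphi_Q]_r\lesssim|Q|^{-r}$, and has one of four forms. At most two are nonzero at any point.

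**Local polynomials.** Let $Q$ be terminal of level $j$. We define a polynomial $P_Q$ of degree at most $l$ in three cases, always using the interpolant of lowest degree.

- $Q$ is *crowded* if $3Q$ contains at least $l+2$ identifiers. This forces $j=0$. Put $P_Q=0$.
- $Q$ is *good* if it is not crowded and all tuples of identifiers in $3Q$ satisfy $\|f[x_0,\dots,x_i]\|\le C_3t_j^{\beta-i}/\delta$. Let $P_Q$ interpolate $f$ at the identifiers in $3Q$.
- Otherwise $Q$ is *bad*. Let $P_Q$ interpolate $v_{s_j}-v_h$ at those identifiers.

For $i\le\alpha$ we have $[f]_i\lesssim h^{\alpha-i}\le t_j^{\beta-i}/\delta$. Choose $C_3$ so large that only orders $\alpha<i\le l$ can make an interval bad. By Lemma A.2 and (7),
$$[v_{s_j}-v_h]_i\lesssim h^{\alpha-i}+s_j^{\alpha-i}\lesssim t_j^{\beta-i}/\delta,\qquad 0\le i\le l.$$
Newton's formula thus gives $\sup_{3Q}\|P_Q\|\lesssim t_j^\beta/\delta$ in all three cases. Set
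$$g=v_h+\chi\sum_Q\varphi_QP_Q.$$
Since $t_j\lesssim\rho$, we have $[\chi\varphi_QP_Q]_r\lesssim t_j^{\beta-r}/\delta\lesssim H^{-r}$ for $r\le\beta$. Bounded overlap gives $[g]_r\lesssim H^{-r}$. Also $g(u_0)=v(u_0)$.

**The residual.** On $\mathcal E$, $v-g=\sum_Q\varphi_Q(f-P_Q)$ at every source identifier. Good intervals contribute zero. Bad or crowded intervals of level $j$ contribute $O(s_j^\alpha)$.

Let $M_j$ count the pairs $(k,Q)$ with $Q$ bad or crowded of level $j$ and $U_k\in3Q\cap\mathcal W$. Then
$$\mathbf 1_{\mathcal E}(S\wedge1)\lesssim\sum_jM_j\min\{1,m\delta^2s_j^{2\alpha}\},$$
so it remains to show that $\mathbb EM_j\lesssim N_j$.

Fix a grid interval $Q$ of level $j$. If $Q$ is crowded, the number $\nu$ of identifiers in $3Q$ is at most $(l+2)\binom{\nu}{l+2}$, which has mean $O((Kh)^{l+2})$.

If $Q$ is bad, then $\alpha<l$, and $3Q$ contains at most $l+1$ identifiers, including a violating $(i+1)$-tuple. By (7), $t_j^{\beta-\alpha}/\delta=(t_j/s_j)^{l-\alpha}$. Lemma A.3 with $\alpha'=\alpha$ shows that a uniform tuple violates the bound with probability $O((s_j/t_j)^l)$. If $j<J$, the parent of $Q$ was bisected, so its triple contains $l+1-i$ further identifiers. If $j=J$, then $Kt_j>1/2$. In either case a union bound gives
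$$\mathbb P(Q\text{ is terminal and bad})\lesssim(Kt_j)^{l+2}(s_j/t_j)^l. \tag{12}$$
There are $O(H/t_j)$ relevant intervals of level $j$, so $\mathbb EM_j\lesssim N_j$. ∎

### C.5 Proof of Lemma A.5

**Reduction to a Poisson process.** By Markov's inequality, $\mathbb P(\lambda_k\ge c_0/2\mid U_k)\ge1/2$. Thin the sources with $\lambda_k\ge c_0/2$ at random, so that each source is selected with probability $c_0/2$ and selected identifiers are uniform. A selected source at $u$ contributes at least $cm\Phi_u(\theta(u))$ to $\|T\theta\|^2$.

Replacing $K$ by an independent Poisson number of trials with mean $K/2$ turns the selected identifiers into a Poisson process $\Pi$ of intensity $c_0K/4$. That number is at most $K$ with probability at least $1/2$. The inequalities below are preserved when points are added. Their failure probabilities for $K$ trials are therefore at most twice those for $\Pi$.

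We prove that, with the stated probabilities, all regular $\theta$ satisfy
$$\sum_{u\in\Pi\cap\mathcal J}\|\theta(u)\|^2\gtrsim KHB^2,\qquad m\delta^2\sum_{u\in\Pi\cap\mathcal J}\|(a+Vb)(u)\|^2\gtrsim\mathcal I(\delta)B^2, \tag{13}$$
where $B=B(\theta)$. The proof allows any real $K\ge1$.

These inequalities give (i) and (ii). For (iii), write $a+Vb=a^\circ+V^\circ b^\circ$ with $V^\circ=(V-P_0)/H^\alpha$. When $\mathcal J$ is rescaled to $[0,1]$, $V^\circ$ satisfies Assumptions 3.2 and 3.3. Apply the second inequality in (13) with $(K,m,\delta)$ replaced by $(KH,1,1)$, for which $\mathcal I=KH$.

**Localization.** Taylor's theorem and the equivalence of norms on polynomials show that a regular $\theta$ has $[\theta]_r\lesssim BH^{-r}$ on $\mathcal J$ for $r\le\beta$. Divide $\mathcal J$ into $D$ equal pieces, where $D$ is a large constant. Put $\eta=1/(8+8M)$. On the piece containing a maximizer $u^*$ of $\|\theta\|$,
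$$\|\theta-\theta(u^*)\|\le CD^{-(\beta\wedge1)}B\le\eta B.$$
With probability at least $1-Ce^{-cKH}$, every piece contains at least $cKH$ points of $\Pi$. This proves the first inequality in (13).

For the second, we work on the piece containing $u^*$. If $\|b(u^*)\|<2\eta B$, then throughout that piece
$$\|a+Vb\|\ge\|\theta\|-(1+M)\|b\|\ge B/2. \tag{14}$$
Otherwise we claim that, on the piece,
$$a+Vb=\lambda\,(Ve-g+F),\qquad|\lambda|\ge\eta B,\quad[g]_\beta\le C_D/\delta,\quad[F]_\alpha\le CD^{-c}. \tag{15}$$
Here $e$ belongs to a fixed finite $1/D$-net of the unit sphere, and $C$ does not depend on $D$.

If $q=1$, take $\lambda=b$, $e=1$, $g=-a/b$ and $F=0$. Then $[g]_\beta\lesssim H^{-\beta}=1/\delta$.

If $q>1$, take $\lambda=\|b(u^*)\|$, let $e$ be the net point nearest to $b(u^*)/\lambda$, and put
$$\bar b=b/\lambda-e,\qquad g=-a/\lambda-V_{h/D}\,\bar b,\qquad F=(V-V_{h/D})\,\bar b.$$
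We have $[\bar b]_0\lesssim D^{-(\beta\wedge1)}$ and $[\bar b]_r\lesssim H^{-r}$. Leibniz's rule and Lemma A.2 give $[g]_\beta\le C_D/\delta$. They also bound $[F]_\alpha$ by a constant times $[\bar b]_0$ plus finitely many terms $(h/(DH))^r$ with $r>0$. This proves (15).

**Clusters that detect every regular $\theta$.** Let $\epsilon\le1/(8D)$ be a small constant. Pack each piece with disjoint cells of length $\ell=8\epsilon(h\vee K^{-1})$. Fix a cell, a net point $e$ and $j\le J$, and put $t=\epsilon t_j$ and $s=\epsilon s_j$. Pack the left half of the cell with disjoint intervals $I$ of length $s$.

Call $(x_1,\dots,x_l,y,z)$ a *$j$-witness* if, for one of these intervals:

- the $x_i$ lie in $I$ and are at least $s/(2l)$ apart;
- $y$ lies to the right of $I$, at distance between $t$ and $2t$;
- $z\in I$ and $\|V(z)e-\mathcal L(Ve)(z)\|\ge c_0s^\alpha$, where $\mathcal L$ is Lagrange interpolation at $x_1,\dots,x_l,y$.

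All these points lie in the cell. By Assumption 3.2, the $j$-witnesses have volume at least of order $(\ell/s)\,s^l\,t\,s=\ell ts^l$. Their diameters lie in $[t,3t]$, so a tuple is a witness for at most two values of $j$.

At $z$, the Lagrange weights of the $x_i$ are bounded, and that of $y$ is at most $(s/t)^l$ in absolute value. Newton's formula and (7) give
$$\|(g-\mathcal Lg)(z)\|\le\|g[x_1,\dots,x_l,z]-g[x_1,\dots,x_l,y]\|\,s^l\lesssim C_D\,t^\zeta s^l/\delta=C_D\,\epsilon^{\beta-\alpha}s^\alpha.$$
Subtracting the Taylor polynomial of $F$ at $z$, which $\mathcal L$ reproduces, gives
$$\|(F-\mathcal LF)(z)\|\lesssim[F]_\alpha\{s^\alpha+t^\alpha(s/t)^l\}\lesssim D^{-c}s^\alpha,$$
because either $s=t$ or $\alpha<l$.

Choose $D$ large and then $\epsilon$ small. The interpolation error of $Ve-g+F$ at $z$ is then at least $c_0s^\alpha/2$. Since the weights are bounded, some point of the witness has
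$$\|a+Vb\|\gtrsim Bs_j^\alpha. \tag{16}$$
This also holds in case (14).

**Counting the clusters.** Split $\Pi$ into $\lceil Kh\rceil$ independent Poisson processes of equal intensity. Each has mean count of order one in a cell. Each piece yields order $KH$ independent pairs consisting of a process and a cell.

For such a pair, suppose that the cell contains exactly $l+2$ points of the process. Let $\xi$ be the largest value of $\min\{1,m\delta^2s_j^{2\alpha}\}$ over those $j$ for which these points, in some order, form a $j$-witness. In all other cases put $\xi=0$. The volume bound gives
$$\mathbb E\xi\gtrsim\sum_j(t_j/\ell)(s_j/\ell)^l\min\{1,m\delta^2s_j^{2\alpha}\}\asymp\frac{\mathcal I(\delta)}{KH}.$$

Apply Chernoff's inequality for independent variables in $[0,1]$, and take a union bound over pieces and net points. With probability at least $1-Ce^{-c\mathcal I(\delta)}$, we have $\sum\xi\gtrsim\mathcal I(\delta)$ for every piece and every net point. This event does not depend on $\theta$. The witnesses use disjoint points, so summing (16) proves (13). ∎

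## D Discussion of Assumptions 3.1–3.3

**Covariates.** Let $X=(1,Z,\mathbf v(U)+\kappa Z')$, where $\mathbf v$ is bounded with values in $\mathbb R^q$ and $(Z,Z')$ is standard Gaussian, independently across observations. Assumption 3.1(b) holds with equality, where $V$ has first row $\mathbf v^\top$ and other rows zero. Moreover, $\lambda_k$ is at least the smallest eigenvalue of the sample second moment matrix of $(1,Z,Z')$. The inverse Wishart mean then gives Assumption 3.1(c) for $n_k\ge p+2$. For $X=(1,\mathbf v(U))$ we have $\lambda_k=1$ at every sample size.

**Exact roughness.** For non-integer $\alpha$ and large $\Lambda$, take
$$\mathbf v_i(u)=\sum_{j\ge1,\ j\equiv i\ ({\rm mod}\ q)}\Lambda^{-j\alpha}\cos(\Lambda^ju).$$
These Weierstrass functions satisfy Assumption 3.3. Given $e$ and $I$, choose $i$ with $|e_i|\ge q^{-1/2}$. Take the least $j\equiv i$ for which $s=\pi\Lambda^{-j}\le|I|/(2l+4)$, so that $s\asymp|I|$.

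Apply the difference of order $l+1$ and step $s$ to $e^\top\mathbf v-P$. It annihilates $P$ and multiplies the $j$th term by $(-2)^{l+1}$. The other terms total $O(\Lambda^{-j\alpha}(\Lambda^{-\alpha}+\Lambda^{\alpha-l-1}))$. The difference is therefore at least $c|I|^\alpha$ in absolute value wherever $|\cos(\Lambda^ju)|\ge1/2$, which covers a third of the left half of $I$. At each such $u$, one of the points $u,u+s,\dots,u+(l+1)s$ has $|e^\top\mathbf v-P|\gtrsim|I|^\alpha$. This proves Assumption 3.2.

**Typical paths.** Let $q=1$ and let $\mathbf v$ be a Brownian path, which satisfies Assumption 3.3 for every $\alpha<1/2$. Almost surely it also satisfies Assumption 3.2 for every $\alpha>1/2$.

Indeed, polynomials of degree at most $l$ are closed under convergence in measure. By scaling, the inequality of Assumption 3.2 with exponent $1/2$ and a small constant therefore holds on any given interval with probability at least $3/4$. These events are independent for disjoint intervals. Cut a dyadic interval $I$ into $\lceil|I|^{-\eta}\rceil$ equal parts. By Hoeffding's inequality and the Borel–Cantelli lemma, at least half of the parts satisfy the inequality for all sufficiently small $I$. This gives Assumption 3.2 with exponent $(1+\eta)/2$.
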